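# FINITE-VALUED DATA AS A SUBSTITUTE FOR A RANDOM INITIAL VALUE: THEOREMS FOR RECURSIVE STOCHASTIC ALGORITHMS UNDER A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth recursive algorithms with gains $ct^{-\alpha}$ are studied for independent, identically distributed data that take finitely many values. Let $1/2<\alpha\le1$, and consider an asymptotic behaviour that has probability zero from almost every initial value, at all late starting times. We prove that it has probability zero from *every* initial value, on the realizations that satisfy a rank condition.

For bounded realizations the rank condition follows from Hörmander's bracket condition at the cluster points. For analytic algorithms with gain $c/t$, started late enough and staying in a given ball, the bracket condition at the initial value suffices.

Two consequences hold under the rank condition. Linearly unstable stationary points are avoided for all $0<\alpha\le1$, even when the noise does not excite them. For $\alpha>1/2$, a limit on a normally attracting manifold of stationary points has an absolutely continuous distribution there.

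## TABLE OF CONTENTS

1. Introduction
2. The Algorithm
3. Main Theorems
4. Some Extensions and Examples
5. Summary and Concluding Remarks

Appendices A–F. References.

## 1. INTRODUCTION

Consider the algorithm

$$x(t)=x(t-1)+\gamma(t)\,Q\big(x(t-1),e(t)\big) \tag{1.1}$$

and the ordinary differential equation (ODE) associated with it in Ljung (1975),

$$\dot x=f(x),\qquad f(x)=\mathbb E\,Q(x,e(t)). \tag{1.2}$$

Section 3.2 of that report distinguishes the places that the estimates can reach from those that they reach with positive probability. Unstable stationary points are excluded, provided the noise excites an unstable mode at the point. It is also remarked that the estimates of an overparameterized model converge to a random point in a continuum, each single point having probability zero. That remark is not proved, and the ODE cannot decide it.

Both questions become much easier if the initial value has a density. One may then fix the data and show that the exceptional initial values form a null set. For unstable points this is the method of Lee et al. (2016) and Panageas et al. (2019). For a fixed initial value, the theorems of Pemantle (1990), Brandière–Duflo (1996), Benaïm (1999) and Mertikopoulos et al. (2020) retain an assumption of excitation.

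One would like to argue that the data supply the density. This works when they have an absolutely continuous component, as in Meyn–Caines (1991) and Bally–Rey (2016). But data drawn from a finite training set leave $x(t)$ with finitely many possible values at every time. For the series $\sum\pm\gamma(t)$ the limit can be studied through the product formula for its characteristic function (Jessen–Wintner, 1935). A nonlinear algorithm has no such formula.

We shall show that, under a rank condition, finite-valued data nevertheless have the asymptotic effect of a random initial value. The main theorem assumes nothing about the stability or convergence of (1.2).

The proof borrows several ideas. The brackets are those of Hörmander (1967), and lifting to a nilpotent group is the method of Rothschild–Stein (1976). Exchanges of subwords are used for local limit theorems on such groups by Diaconis–Hough (2021) and Bénard–Breuillard (2023). Our smoothing kernel satisfies a version of the condition of Strang–Fix (1973). The new step is to construct a kernel that commutes with the algorithm up to a summable error in total variation.

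Section 2 gives the assumptions and Section 3 the theorems. Section 4 treats Markov data and two examples. The proofs are in the appendices.

## 2. THE ALGORITHM

The algorithm is (1.1) in $\mathbb R^n$, started from $x(t_0)=x_0$. We write $Q_e=Q(\cdot,e)$. The symbol $\mathbb P_{y,t}$ refers to the algorithm started from $y$ at time $t$.

### Assumptions on the algorithm

**I.1** The $e(t)$ are independent, with values in a finite set $E$, and $\mathbb P(e(t)=e)=\pi_e>0$.

**I.2** Each $Q_e$ is infinitely differentiable, and it and all its derivatives are bounded.

**I.3** $\gamma(t)=ct^{-\alpha}$, where $c>0$ and $0<\alpha\le1$.

These assumptions are in force throughout. The bounds in I.2 are no restriction in Theorems 2–4. Those theorems concern bounded realizations, so $Q$ may be cut off outside a large ball.

### The rank condition

For a sequence $I=(e_0,\dots,e_j)$, said to be of order $j\ge1$, define vector fields by

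$$Q_{(e_0,e_1)}=Q_{e_1}-Q_{e_0},\qquad Q_{(I,e)}=[Q_e,Q_I].$$

The **bracket condition** holds at $x$ if the vectors $Q_I(x)$ span $\mathbb R^n$.

We shall need a weaker condition, which also takes account of the finite step length. For a function $a(x,t)$ put

$$(X_ea)(x,t)=a\big(x+\gamma(t+1)Q_e(x),\,t+1\big)-a(x,t).$$

Introduce the formal series

$$Z_e=\log(1+X_e),\qquad V_{(e_0,e_1)}=Z_{e_1}-Z_{e_0},\qquad V_{(I,e)}=Z_eV_I-V_IZ_e .$$

Here $Z_e$ is the formal vector field whose time-one flow is one step of the algorithm (cf. Hairer et al., 2006, Ch. IX). Delete from $V_I$ all products of more than $J$ operators $X_e$, and apply the rest to the function $\chi(x,t)=x$. Call the resulting vector $v_I^J(x,t)$.

The state $(x,t)$ is **$J$-regular** if

$$\max_{I\text{ of order}\le J}\big|\eta^Tv_I^J(x,t)\big|\ \ge\ \gamma(t)^{J+1/2}|\eta|\qquad\text{for all }\eta\in\mathbb R^n. \tag{2.1}$$

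A realization is **regular** if there is a $J$ such that $(x(t),t)$ is $J$-regular for all large $t$. This is the rank condition, and we denote the event by $\Omega_R$. Since $J$ is arbitrary, the vectors may lose rank at any polynomial rate.

## 3. MAIN THEOREMS

Let $P_t$ be the transition kernel from $x(t-1)$ to $x(t)$, and let $\|\cdot\|_1$ denote total variation. The following lemma provides a smoothing operation that can be postponed by one step at almost no cost.

**Lemma 1.** *Let $J$ and $0<\beta\le\alpha/2$ be given. For large $t$ there are signed kernels $\mathcal K_t(x,dy)$ with total mass one, total variation at most $C$, and support in $|y-x|\le C\gamma(t)$, which have the following property. If $(x,t)$ is $J$-regular, then $\mathcal K_t(x,\cdot)$ is absolutely continuous and, with $L=\lfloor t^\beta\rfloor$,*

$$\big\|\delta_x\big(\mathcal K_tP_{t+1}-P_{t+1}\mathcal K_{t+1}\big)P_{t+2}\cdots P_{t+L+1}\big\|_1\le Ct^{-2}. \tag{3.1}$$

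The proof is given in Appendices A and B.

### 3.1. From almost every initial value to every initial value

An **asymptotic property** is a Borel set $\mathcal S$ of sequences such that $x(\cdot)\in\mathcal S$ and $x'(t)-x(t)\to0$ imply $x'(\cdot)\in\mathcal S$. Statements about convergence, the limit, the cluster points or the weak limits of the empirical distribution are all of this kind.

**Theorem 1.** *Assume one of the following:*

*i) $\alpha>1/2$, and $\mathcal S$ is any asymptotic property;*

*ii) $\mathcal S$ is the property $\operatorname{dist}(x(t),D)\to0$, where $D$ is a closed set.*

*Suppose there are arbitrarily large $t$ such that $\mathbb P_{y,t}(x(\cdot)\in\mathcal S)=0$ for Lebesgue almost every $y$. Then, for every $x_0$ and $t_0$,*

$$\mathbb P_{x_0,t_0}\big(\{x(\cdot)\in\mathcal S\}\cap\Omega_R\big)=0 .$$

The proof is given in Appendix C. □

The restriction to asymptotic properties matters. If $x(t)$ is the running mean of a $\pm1$ sequence, then $t\,x(t)$ is always an integer. From almost every initial value it never is.

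The next theorem gives two ways of verifying regularity.

**Theorem 2.**

*a) A bounded realization is regular if the bracket condition holds at each of its cluster points.*

*b) Let $\alpha=1$, and let the $Q_e$ be real analytic near a closed ball $B$. Suppose the bracket condition holds at $x_0\in B$. If $t_0$ is sufficiently large, then every realization that starts from $(x_0,t_0)$ and stays in $B$ is regular.*

The proof is given in Appendix D. □

Part b) assumes nothing at the limit. All the $Q_e$ may vanish there.

### 3.2. Unstable stationary points

**Theorem 3.** *With probability one on $\Omega_R$, the estimates do not converge to any zero $x^*$ of $f$ at which $f'(x^*)$ has an eigenvalue with positive real part.*

The stationary points need not be isolated or hyperbolic. No condition is placed on the covariance of $Q(x^*,e(t))$.

### 3.3. The distribution of the limit

A smooth $d$-dimensional manifold $\mathcal M$ of zeros of $f$ is **normally attracting** if $f'(x)$ has $n-d$ eigenvalues with negative real part at each $x\in\mathcal M$.

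**Theorem 4.** *Let $\alpha>1/2$, and let $\mathcal M$ be normally attracting with $d\ge1$. If the Borel set $D\subset\mathcal M$ has $d$-dimensional volume zero, then*

$$\mathbb P_{x_0,t_0}\big(\{\lim x(t)\text{ exists and belongs to }D\}\cap\Omega_R\big)=0 .$$

Theorems 3 and 4 are proved in Appendix E. □

Thus the law of the limit, restricted to $\Omega_R$ and to $\mathcal M$, has a density. When $D$ is a single point, this gives Ljung's remark under the present assumptions.

## 4. SOME EXTENSIONS AND EXAMPLES

### 4.1. Dependent data

**Theorem 5.** *Theorems 1 and 2 remain true if $e(\cdot)$ is a Markov chain on $E$, possibly nonstationary, whose transition probabilities are all at least $\delta>0$. The hypothesis of Theorem 1 is then required for each value of $e(t)$.*

The proof is given in Appendix F. □

### 4.2. Models that interpolate the data

Let $E=\{1,\dots,m\}$ with $2\le m<n$, and let

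$$Q_e=-\nabla l_e,\qquad l_e(x)=\tfrac12\big(F_e(x)-y_e\big)^2,$$

where the $F_e$ are analytic. Let $\mathcal M$ consist of the exact fits at which the $\nabla F_e$ are linearly independent. There $f'=-\sum\pi_e\nabla F_e\nabla F_e^T$, so $\mathcal M$ is normally attracting, of dimension $n-m$. The noise vanishes on $\mathcal M$.

The bracket condition holds at $x_0$ unless the Taylor coefficients of $F_1,F_2$ up to order $n$ lie in a proper algebraic set. It suffices to exhibit one case. Take $x_0=0$ and, near this point,

$$l_1=1-x_1,\qquad l_2=l_1-\sum_{i=1}^nx_1^{\,i-1}x_i .$$

Both functions are positive, so they have the required form. For $0\le k<n$, the $k$-fold bracket of $Q_2-Q_1$ with $Q_1$ equals, at the origin, $k!$ times the $(k+1)$st unit vector.

Theorems 2b and 4 therefore apply to generic models, with gain $c/t$ and large $t_0$. On the realizations that stay in the given ball and converge in $\mathcal M$, the limit has a density in all $n-m$ dimensions. The order in which two observations are presented is enough to produce it.

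### 4.3. A model with a conserved quantity

Let a constant be estimated as a product $ab$, from equally likely observations $1\pm\sigma$ with $\sigma\ne0$. Then

$$Q_\pm=(r\pm\sigma)\,(b,a)^T,\qquad r=1-ab .$$

The curve $ab=1$ is normally attracting. Both vector fields conserve $a^2-b^2$, so the bracket condition fails everywhere.

Near a point of the curve with $a\ne b$, use the coordinates $\theta=\frac12\log|(a+b)/(a-b)|$ and $\lambda=\log|a^2-b^2|$. Keeping the leading order in each component,

$$Z_\pm=\partial_t+\gamma(r\pm\sigma)\,\partial_\theta-\gamma^2(r\pm\sigma)^2\,\partial_\lambda .$$

Put $V=(Z_+-Z_-)/2\sigma$ and $W=[(Z_++Z_-)/2,V]$. With $q=a^2+b^2=-\partial_\theta r$ and $k=\alpha/(t\gamma)$,

$$V=\gamma\,\partial_\theta-2\gamma^2r\,\partial_\lambda,\qquad W=\gamma^2(q-k)\,\partial_\theta+4k\gamma^3r\,\partial_\lambda,$$

$$[V,W]=O(\gamma^3)\,\partial_\theta-2\gamma^4q(q+k)\,\partial_\lambda .$$

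Hence all nearby states are $4$-regular for large $t$. By Theorem 4, for $\alpha>1/2$ the limit has a density on the curve outside the two points with $a=b$.

## 5. SUMMARY AND CONCLUDING REMARKS

Under I.1–I.3, and on the regular realizations, we have shown the following.

a) Asymptotic properties may be proved from a random initial value. This holds for all such properties if $\alpha>1/2$, and for non-convergence to a closed set for every $\alpha$.

b) Linearly unstable points are avoided without direct excitation.

c) For $\alpha>1/2$, a limit on a normally attracting manifold has a density there.

The proof uses the finiteness of $E$. It does not cover data whose probabilities depend on the estimate, nor the observations with infinite memory allowed in Ljung (1975). For noise that vanishes at the limit, regularity has been verified only in the setting of Theorem 2b.

## APPENDICES

### Notational conventions

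The constant $C$ may change from line to line. The elements of $E$ are called letters, and a word is a product of letters without inverses. The $n$th singular value of a matrix with $n$ rows is denoted by $\sigma_n$.

## APPENDIX A. A kernel on a nilpotent group

Fix an integer $K$. Let $\mathcal A$ be the algebra of real polynomials in noncommuting variables $X_e$, with all monomials of degree above $K$ set to zero. Identify the letter $e$ with $1+X_e$, and let $\Lambda$ be the nilpotent group generated by the letters.

Let $G$ be the exponential of the Lie algebra generated by the $Z_e$. The sum of the coefficients of degree one is a homomorphism $\ell:G\to\mathbb R$, which gives the length of a word. Put $H=\ker\ell$ and $\Gamma=\Lambda\cap H$. Each $V_I$ belongs to the Lie algebra of $H$.

The group $\Lambda$ is discrete, since its elements have integer coefficients, and it lies in no proper connected subgroup of $G$. By Mal'cev's theory it is cocompact. Since $\ell(\Lambda)=\mathbb Z$, the group $\Gamma$ is cocompact in $H$. We use three standard facts.

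- **N.1** A polynomial that vanishes on $\Gamma$ vanishes on $H$.
- **N.2** A homomorphism from $\Gamma$ into a simply connected nilpotent Lie group extends uniquely to a smooth homomorphism on $H$.
- **N.3** Balls in the word norm $|g|$ of $\Lambda$ grow polynomially. Every subgroup is finitely generated, and its own word norm is bounded by a polynomial in $|g|$.

For cocompactness, N.1 and N.2 see Raghunathan (1972), Ch. II. For N.3 see Wolf (1968) and Osin (2001).

In the rest of this appendix, linear combinations of group elements denote *signed measures*, multiplied by convolution. They are not sums in $\mathcal A$. Put $\mu=\sum\pi_e\,e$.

**Lemma A.1.** *For every $N$ there is an $s$ such that, for all $g_1,\dots,g_s\in\Gamma$,*

$$\|(g_1-1)\cdots(g_s-1)\mu^L\|_1=O(L^{-N}).$$

**Proof.** Put $\Gamma_1=\Gamma$ and $\Gamma_{j+1}=[\Gamma_j,\Lambda]$. We prove by descending induction on $j$ that for every $N$ there are $s,b,C$ such that

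$$\|(g_1-1)\cdots(g_s-1)\mu^L\|_1\le CM^bL^{-N}\qquad(g_i\in\Gamma_j,\ |g_i|\le M,\ M\geq1). \tag{A.1}$$

This is trivial for $j=K+1$, since $\Gamma_{K+1}=\{1\}$. Assume it for $j+1$.

*Step 1. Exchanging words.* Let $a,a'$ be words. By N.3, two of the $2^m$ products of $m$ factors $a$ or $a'$ coincide in $\Lambda$ when $m$ is large. Cancelling their common initial factors gives $au=a'u'$ for some words $u,u'$. Thus inverses can be moved to the right. Every $g\in\Gamma$ therefore satisfies $gw=w'$ for two words $w,w'$, necessarily of the same length $l$.

For $g\neq1$ it follows that

$$\mu^l=q\,\tfrac{1+g}{2}\,w+(1-q)\nu ,$$

where $q>0$ and $\nu$ is a probability measure.

Let $g\in\Gamma_j$, and pass to $\Lambda/\Gamma_{j+1}$, where $g$ is central. There $\mu^{lm}$ is a mixture of measures $(\frac{1+g}2)^r\nu_r$, where $r$ is binomial $(m,q)$ and the $\nu_r$ are probability measures. Also

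$$\|(g-1)(\tfrac{1+g}2)^r\|_1\le2(r+1)^{-1/2}.$$

Hence $(g-1)\mu^m$ has norm $O(m^{-1/2})$ in the quotient. Apply this to the generators of $\Gamma_j$. By N.3 and telescoping, the norm is at most $CM^{b_0}m^{-1/2}$ for every $g\in\Gamma_j$ with $|g|\le M$.

*Step 2. Products of $k$ differences.* Let $\Delta$ be a product of $k$ factors $g_i-1$ as in (A.1). In the quotient, centrality lets us attach a factor $\mu^m$ to each of them.

Now move the mass of $\Delta\mu^{km}$ in each coset of $\Gamma_{j+1}$ to one point of its support in that coset. This gives

$$\Delta\mu^{km}=R+R',\qquad\|R\|_1\le CM^{kb_0}m^{-k/2}. \tag{A.2}$$

Here $R'$ is a linear combination of elements $(z-1)\omega$, with $z\in\Gamma_{j+1}$, $\omega\in\Lambda$ and $|z|,|\omega|\le C(M+m)$. Its coefficients have absolute sum at most $2^k$.

*Step 3. Iteration.* A *term of weight $w$* is an element

$$A=(z_1-1)\cdots(z_r-1)\,\omega,\qquad z_i\in\Gamma_{j+w_i},\quad w_i\ge1,\quad\sum w_i=w .$$

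For $g\in\Gamma_j$, the difference $gAg^{-1}-A$ is a sum of at most $w+1$ terms of weight $w+1$. Indeed, conjugate one factor at a time and use

$$gz_ig^{-1}-z_i=([g,z_i]-1)z_i,\qquad g\omega g^{-1}-\omega=([g,\omega]-1)\omega .$$

Then move the extra group elements to the right, which only conjugates the factors they pass.

By (A.2),

$$\Delta A\mu^{km}=(\Delta A-A\Delta)\mu^{km}+AR'+AR .$$

The first two parts consist of terms of weight $w+1$. Starting from $A=1$ and repeating $W$ times, we can write $\Delta_W\cdots\Delta_1\mu^{Wkm}$ as the sum of

- a measure of norm at most $CM^{kb_0}m^{-k/2}$, and
- a combination of terms of weight $W$, whose coefficients have absolute sum at most $C$ and whose group elements have norm at most $C(M+m)$.

A nonzero term of weight $W$ has at least $W/K$ factors $z_i-1$. Let $s',b'$ be given by (A.1) for $j+1$ and $2N$, and take $W=Ks'$. In each term move $\omega$ to the left, and apply the induction hypothesis to the last $s'$ factors. For $L\ge2Wkm$ we get

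$$\|\Delta_W\cdots\Delta_1\mu^L\|_1\le CM^{kb_0}m^{-k/2}+C(M+m)^{b'}L^{-2N}.$$

The exponent $b'$ does not depend on $k$. Choose $\varepsilon=\min(1/2,N/b')$, $m=\lceil L^\varepsilon\rceil$ and $k\ge2N/\varepsilon$. This proves (A.1) with $s=Wk$. □

Normalize Haar measure $dh$ so that $H/\Gamma$ has volume one. We identify a function $\kappa$ on $H$ with the measure $\kappa\,dh$ on $G$.

**Lemma A.2.** *For every $N$ there is a $\kappa\in C_c^\infty(H)$ with $\int\kappa\,dh=1$ and*

$$\|(\kappa\mu-\mu\kappa)\mu^L\|_1=O(L^{-N}).$$

**Proof.** Take $s$ from Lemma A.1. Let $\mathcal I$ be the ideal of the group algebra $\mathbb R[\Gamma]$ spanned by the elements $g-1$. The algebra $\mathcal B=\mathbb R[\Gamma]/\mathcal I^s$ is finite-dimensional, since $\Gamma$ is finitely generated. By N.2, the natural map $\Gamma\to1+\mathcal I/\mathcal I^s$ extends to a homomorphism $\rho$ on $H$.

Choose a finite set $S\subset\Gamma$ that gives a basis of $\mathcal B$, and write

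$$\rho(h)^{-1}=\sum_{g\in S}c_g(h)\rho(g).$$

Take $\vartheta\in C_c^\infty(H)$ with $\sum_{g\in\Gamma}\vartheta(hg)=1$, and put $\kappa(h)=\sum_{g\in S}(\vartheta c_g)(hg^{-1})$. Substitution gives

$$\sum_{g\in\Gamma}\kappa(hg)\rho(hg)=1\qquad(h\in H). \tag{A.3}$$

Reducing modulo $\mathcal I$ and integrating shows that $\int\kappa\,dh=1$.

Conjugation by a letter $e$ preserves $H$, $\Gamma$, $\mathcal I$ and $dh$. By the uniqueness in N.2 it commutes with $\rho$. Hence $\kappa_e(h)=\kappa(e^{-1}he)$ also satisfies (A.3). Subtracting and cancelling $\rho(h)$, we find

$$a_{h,e}:=\sum_{g\in\Gamma}(\kappa-\kappa_e)(hg)\,g\ \in\ \mathcal I^s .$$

If $H_0$ is a bounded fundamental domain of $H/\Gamma$, then

$$\kappa\mu-\mu\kappa=\sum_e\pi_e\int_{H_0}he\,\big(e^{-1}a_{h,e}\,e\big)\,dh .$$

The elements in parentheses form a bounded subset of a finite-dimensional subspace of $\mathcal I^s$. Since $\mathcal I^s$ is spanned by the products in Lemma A.1, the result follows. □

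## APPENDIX B. Proof of Lemma 1

Choose $K\ge4J+1+4/\alpha$, and write $\gamma=\gamma(t)$. Sums are now taken in $\mathcal A$, and $\|a\|$ is the absolute sum of the coefficients of $a$.

For a state $p=(x,t)$, let $pe=(x+\gamma(t+1)Q_e(x),\,t+1)$. The steps are diffeomorphisms for large $t$, so $pe^{-1}$ is also defined.

*Step 1. Expansion of the algorithm.* Regard $t$ as real. Let $\Sigma^k$ be the class of smooth functions satisfying $|\partial_x^i\partial_t^ja|\le C_{ij}\gamma^{k+j}$ for all $i,j$. By I.2, I.3 and the mean value formula, $X_e$ maps $\Sigma^k$ into $\Sigma^{k+1}$, and $X_e\chi\in\Sigma^1$. A monomial of degree $k\geq 1$ therefore maps $\chi$ into $\Sigma^k$.

Define the linear map

$$\Psi_p:\mathcal A\to\mathbb R^n,\qquad\Psi_p(a)=(a\chi)(p).$$

We have $(a\chi)(pe)=((1+X_e)a\chi)(p)$. Dropping the terms of degree $K+1$ gives

$$\Psi_{pe}(a)=\Psi_p(ea)+O(\|a\|\gamma^{K+1}). \tag{B.1}$$

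For a word $\omega=e_1\cdots e_l$ with $l\le L+1$, expand the operator $\prod(1+X_{e_i})$ from the right up to degree $K$. The remainder is

$$\sum_{i_0<\dots<i_K}(1+X_{e_1})\cdots(1+X_{e_{i_0-1}})\,X_{e_{i_0}}\cdots X_{e_{i_K}} .$$

Compositions of at most $L+1$ steps have bounded derivatives, and Jacobians close to the identity, because $L\gamma\to0$. Hence

$$\chi(p\omega)=\Psi_p(\omega)+O\big((L\gamma)^{K+1}\big), \tag{B.2}$$

also after differentiation in $x$. Note that $\|\omega\|\le CL^K$.

*Step 2. An approximate action of $H$.* For $h\in H$ put $p\cdot h=(\Psi_p(h),t)$. We claim that, for $h$ in a compact set,

$$\Psi_{p\cdot h}(a)=\Psi_p(ha)+O(\|a\|\gamma^{K+1}), \tag{B.3}$$

also after differentiation in $h$.

Applying (B.1) at $pe^{-1}$ to $e^{-1}a$ shows that it holds for inverse letters too. By iteration it holds for any fixed product $g$ of letters and inverses. With $a=1$ it gives $\chi(pg)=\Psi_p(g)+O(\gamma^{K+1})$. So (B.3) holds at each fixed $h\in\Gamma$.

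Next, $\Psi_p(h)-x$ is linear in $h-1$, with coefficients $O(\gamma)$. By Taylor's formula, the difference between the two sides of (B.3) is a polynomial in $h$ of degree at most $K$, plus a remainder that is $O(\|a\|\gamma^{K+1})$ together with its derivatives. By N.1, such a polynomial is determined on $H$ by its values on a fixed finite subset of $\Gamma$. This proves (B.3).

Apply (B.3) to $\exp(\tau V_I)$ with $a=h$, and differentiate at $\tau=0$:

$$\frac{d}{d\tau}\Psi_p\big(\exp(\tau V_I)h\big)=\big(\mathrm{Id}+O(\gamma)\big)\Psi_p(V_I)+O(\gamma^{K+1}).$$

Also $\Psi_p(V_I)=v_I^J(p)+O(\gamma^{J+1})$. At a $J$-regular state with $t$ large, (2.1) therefore gives

$$\sigma_n\big(D_h\Psi_p(h)\big)\ge\gamma^{J+1/2}/C \tag{B.4}$$

on any given compact subset of $H$.

*Step 3. Close submersions have close images.* We use exponential coordinates on $H$, in which $dh$ is a multiple of Lebesgue measure. Let $\kappa\in C_c^\infty(H)$, and let $\psi_0,\psi_1:H\to\mathbb R^n$ have bounded second derivatives on its support. Suppose that there $\sigma_n(D\psi_0)\ge\sigma$ and $\|\psi_1-\psi_0\|_{C^1}\le\varepsilon\le\sigma/2\le1$. Then the image measures satisfy

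$$\|\psi_{0*}\kappa-\psi_{1*}\kappa\|_1\le C\varepsilon/\sigma^2. \tag{B.5}$$

Indeed, let $\psi_\tau$ be the linear interpolation, and put $Y=(D\psi_\tau)^+(\psi_1-\psi_0)$, where $+$ denotes the pseudoinverse. Then $\|Y\|_{C^1}\le C\varepsilon/\sigma^2$. For smooth bounded $u$,

$$\frac d{d\tau}\int\kappa\,u(\psi_\tau)\,dh=\int\kappa\,Y\cdot\nabla(u\circ\psi_\tau)\,dh=-\int\operatorname{div}(\kappa Y)\,u(\psi_\tau)\,dh ,$$

which gives (B.5).

*Step 4. The kernel.* Take $\kappa$ from Lemma A.2 with $N\ge2/\beta$, and let $\mathcal K_t(x,\cdot)=\Psi_{p*}\kappa$. The statements about mass, variation and support are immediate. Absolute continuity follows from (B.4).

The two measures in (3.1) are averages, over letters $e$ and words $\omega$ of length $L$, of the images of $\kappa$ under

$$h\mapsto\chi\big((p\cdot h)e\omega\big)\qquad\text{and}\qquad h\mapsto\chi\big(((pe)\cdot h)\omega\big).$$

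By (B.1)–(B.3), these maps are within $C\gamma^{(K+1)/2}$, in $C^1$, of $\Psi_p(he\omega)$ and $\Psi_p(eh\omega)$ respectively.

The first map satisfies (B.4), since the additional steps have Jacobian close to the identity. Hence so does $\Psi_p(he\omega)$. So does $\Psi_p(eh\omega)$, by the change of variable $h\mapsto ehe^{-1}$. By (B.5), the left side of (3.1) is therefore at most

$$\big\|\Psi_{p*}\big((\kappa\mu-\mu\kappa)\mu^L\big)\big\|_1+C\gamma^{(K+1)/2-2J-1}\le Ct^{-2}. \qquad\square$$

## APPENDIX C. Proof of Theorem 1

The idea is to insert the kernel at time $t$ and move it, one step at a time, beyond a horizon $T$.

Suppose the conclusion fails. Then there are $J$ and $t_1$ such that, with positive probability, $x(\cdot)\in\mathcal S$ and all states from time $t_1$ on are *good*. In case i), good means $J$-regular. In case ii), it also means $\operatorname{dist}(x(s),D)\le r_s$, for a deterministic sequence $r_s\downarrow0$ given by Egorov's theorem.

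Fix a small $\varepsilon>0$. By Lévy's zero-one law, for every large $t$ there is a good state $(x,t)$ from which the realization belongs to $\mathcal S$ and remains good with probability above $1-\varepsilon$. We now work under $\mathbb P_{x,t}$. Choose a set $\mathcal S'$ of such realizations that is compact in the product topology and has probability at least $1-\varepsilon$.

*Step 1. Test functionals.* We define $\Theta_T(x'(\cdot))\in[0,1]$, depending on $x'(t),\dots,x'(T)$. It will equal one on $\mathcal S'$ and decrease with $T$.

In case i), take $\beta=(2\alpha-1)/5$. Define sampling times by $s_0=t$ and $s_{j+1}=s_j+\lceil s_j^{\alpha-\beta}\rceil$, and put

$$\Theta_T(x')=\Big(1-\min_{\bar x\in\mathcal S'}\ \max_{s_j\le T}\ s_j^{\beta}\,|x'(s_j)-\bar x(s_j)|\Big)^+ .$$

In case ii), take $\beta=\alpha/2$. Let $\Theta_T(x')$ be the indicator of

$$\operatorname{dist}(x'(s),D)\le r_{\lfloor s/2\rfloor}+s^{-\alpha/4}\qquad(t\le s\le T).$$

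In both cases, a realization $x'$ with $\lim_T\Theta_T(x')>0$ belongs to $\mathcal S$. In case ii) this is clear. In case i), compactness gives an $\bar x\in\mathcal S'$ that is within $s_j^{-\beta}$ of $x'$ at every $s_j$. Both sequences move by $O(s_j^{-\beta})$ between sampling times, so their difference tends to zero.

*Step 2. Moving the kernel.* Consider the sequences that agree with $x(\cdot)$ before time $s$, take at time $s$ a value weighted by $\mathcal K_s(x(s),\cdot)$, and then follow the algorithm. Let $u_s$ be the integral of $\Theta_T$ over these sequences. Then $|u_s|\le C$, and

$$u_t=\int\mathcal K_t(x,dy)\,\mathbb E_{y,t}\Theta_T,\qquad u_{T+1}=\Theta_T(x(\cdot)).$$

Let $(x(s),s)$ be good, let $L=\lfloor s^\beta\rfloor$, and let $\mathcal F_s$ denote the past up to time $s$. In the integrals defining $u_s$ and $\mathbb E(u_{s+1}\mid\mathcal F_s)$, the values at times $s,\dots,s+L$ lie within $Cs^{\beta-\alpha}$ of $x(s)$. Replace them by $x(s)$ in the argument of $\Theta_T$, and let $o_s$ bound the resulting change.

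After this replacement, both expressions are integrals of the same bounded function of the state at time $s+L+1$. The two measures are those in (3.1). Hence

$$\big|u_s-\mathbb E(u_{s+1}\mid\mathcal F_s)\big|\le C(s^{-2}+o_s). \tag{C.1}$$

In case ii), $o_s=0$ when $t$ is large. In case i), $o_s=0$ unless $[s,s+L]$ contains a sampling time, and then $o_s\le Cs^{2\beta-\alpha}$. Thus

$$\sum_{s\ge t}o_s\le C\sum_js_j^{3\beta-\alpha}\le C\sum_{s\ge t}s^{4\beta-2\alpha}\to0\qquad(t\to\infty).$$

*Step 3. Conclusion.* Sum (C.1) up to $T+1$ or the first state that is not good, whichever comes first. On $\mathcal S'$ the final value of $u_s$ is one. So $u_t\ge1-C\varepsilon-o(1)$, uniformly in $T$, with $C$ independent of $\varepsilon$. Take $\varepsilon$ small and $t$ large, and let $T\to\infty$. This gives

$$\int|\mathcal K_t|(x,dy)\ \mathbb P_{y,t}(x(\cdot)\in\mathcal S)\ge\tfrac12 .$$

This holds for all large $t$, and $\mathcal K_t(x,\cdot)$ is absolutely continuous. The hypothesis is contradicted. □

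## APPENDIX D. Proof of Theorem 2

**Part a).** Put $Y_e=\partial_t+\gamma Q_e\cdot\nabla$. By Taylor's formula, $X_e-Y_e$ maps $\Sigma^k$ into $\Sigma^{k+2}$, and $\chi$ into $\Sigma^2$. If $I$ has order $j\le J$, then $v_I^J$ therefore agrees, modulo $\Sigma^{j+1}$, with the corresponding bracket of the $Y_e$. Induction on $j$ gives

$$\gamma^{-j}v_I^J(x,t)=Q_I(x)+\sum_{I'\text{ of lower order}}c_{II'}(t)\,Q_{I'}(x)+O(\gamma), \tag{D.1}$$

where the $c_{II'}\in\Sigma^0$ arise from differentiation in $t$.

The matrix of coefficients in (D.1) is bounded and unit triangular, so it has a bounded inverse. By compactness, the $Q_I$ up to some order $J$ span $\mathbb R^n$ uniformly near the set of cluster points. There the left side of (2.1) is at least $\gamma^J|\eta|/C$ for large $t$.

**Part b).** The ring $\mathcal O$ of germs of real analytic functions on a closed ball is Noetherian (Frisch, 1967). Hence so is $\mathcal O[[1/t]]$.

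A monomial of degree $k\ge1$ maps $\chi$ to an analytic function of $(x,1/t)$ that is divisible by $t^{-k}$. So $t^jV_I\chi$, where $j$ is the order of $I$, is a vector with entries in $\mathcal O[[1/t]]$. The module generated by these vectors is generated by those of order at most some $J_0$. Increase $J_0$ so that the $Q_I(x_0)$ of order at most $J_0$ span $\mathbb R^n$.

For $K>J_0$, let $\mathsf V(p)$ be the matrix with columns $t^j\Psi_p(V_I)$, $j\le J_0$. Differentiate (B.3) at $h=1$ with $a=e$, and combine with (B.1). This gives

$$\Psi_{pe}(V_I)=\big(\mathrm{Id}+\gamma(t+1)Q_e'(x)\big)\,\Psi_p(eV_Ie^{-1})+O(t^{-K-1}),$$

where

$$eV_Ie^{-1}=V_I+V_{(I,e)}+\tfrac12V_{(I,e,e)}+\cdots .$$

Express these finitely many terms by the generators, and truncate the coefficients at order $K$. For $x\in B$ we obtain

$$\mathsf V(pe)=\big(\mathrm{Id}+\gamma(t+1)Q_e'(x)\big)\,\mathsf V(p)\,\big(\mathrm{Id}+t^{-1}M_e(x)+O(t^{-2})\big)+O(t^{J_0-K-1}).$$

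The bounded matrix $M_e$ comes only from the factors $(1+1/t)^j$ and from the constant coefficients in the relations for $V_{(I,e)}$. It does not depend on $K$. So there is a $C_0$, independent of $K$, such that for large $t$

$$\sigma_n(\mathsf V(pe))\ge(1-C_0/t)\,\sigma_n(\mathsf V(p))-Ct^{J_0-K-1}.$$

Now fix $K\ge J_0+C_0+3$. For large $t$, the inequality $\sigma_n(\mathsf V)\ge t^{-C_0-1}$ is preserved by every step from a point of $B$. It holds at $(x_0,t_0)$ for large $t_0$, since (D.1) bounds $\sigma_n(\mathsf V(x_0,t_0))$ away from zero. Finally, it implies (2.1) with $J=K$. □

## APPENDIX E. Proofs of Theorems 3 and 4

In both proofs we verify the hypothesis of Theorem 1 ii). The starting time is taken so large that all steps are diffeomorphisms.

### Proof of Theorem 3

We use the usual cone argument. Let $x^*$ be a point as in the theorem, and put $A=f'(x^*)$. Decompose vectors as $w=w_++w_-$, according to the eigenvalues of $A$ with positive and nonpositive real part. Fix $T$ so large that every matrix near $\exp(TA)$ preserves the cone $|w_+|\ge|w_-|$, and at least doubles $|w_+|$ in it.

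Divide time into blocks on which $\sum\gamma(s)$ tends to $T$. By Hoeffding's maximal inequality and the Borel–Cantelli lemma, the partial sums of

$$\gamma(s)\big(Q_{e(s)}'(x^*)-A\big)$$

within a block tend uniformly to zero, with probability one. Fix such data.

Consider two solutions that stay within $2r$ of $x^*$. At each step their difference is multiplied by $\mathrm{Id}+\gamma(s)(Q'_{e(s)}(x^*)+O(r))$. By summation by parts and Gronwall's inequality, the product over a block is $\exp(TA)+O(r)+o(1)$.

Fix $r$ small. A nonzero difference cannot lie in the cone at the start of a late block, since it would then grow without bound. The states at that time whose solutions stay within $2r$ of $x^*$ thus lie on a Lipschitz graph of positive codimension.

Let $D$ be the closed ball of radius $r$ about $x^*$. Taking preimages and a countable union, we see that the initial values whose solutions tend to $D$ form a null set. By Fubini's theorem, Theorem 1 applies to $D$. Countably many such balls cover all the stationary points in question. □

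### Proof of Theorem 4

By inner regularity and a countable covering, we may take $D$ compact and contained in a small open neighbourhood $U$ of a point $x^*\in\mathcal M$.

Near a normally attracting manifold of zeros of a smooth vector field, the map that sends a point to the limit of its trajectory is a $C^3$ submersion (Fenichel, 1979). So there are coordinates $(z,w)$ in which $\mathcal M=\{w=0\}$ and (1.2) reads $\dot z=0$, $\dot w=g(z,w)$. We may arrange that $\partial_wg$ has negative definite symmetric part at $x^*$. One step becomes

$$z^+=z+\gamma\,b_1(z,w,e)+\gamma^2r_1,\qquad w^+=w+\gamma\big(g(z,w)+b_2(z,w,e)\big)+\gamma^2r_2 .$$

The $b_i$ have mean zero, and all the functions are bounded in $C^1$.

Cut off the $b_i$, the $r_i$ and the nonlinear part of $g$ outside $U$. If $U$ is small, the symmetric part of $\partial_wg$ stays uniformly negative definite.

Take two solutions of this modified algorithm, started at time $t$ from $(z,w)$ and $(z',w)$ with the same data. Let $\zeta_s$ and $\xi_s$ be the mean squares of their differences in $z$ and in $w$. For large $t$,

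$$\zeta_s\le\zeta_{s-1}+C\gamma(s)^2(\zeta_{s-1}+\xi_{s-1}),\qquad\xi_s\le\big(1-\gamma(s)/C\big)\xi_{s-1}+C\gamma(s)\zeta_{s-1}.$$

Put $\varepsilon_t=\sum_{s>t}\gamma(s)^2$, which is finite since $\alpha>1/2$. The second inequality gives $\xi_s\le C\max_{i\le s}\zeta_i$, and the first then gives $\zeta_s+\xi_s\le C|z-z'|^2$.

Let $F_s(z,w)$ be the $z$-component at time $s$. Its increments are martingale differences of order $\gamma$, plus terms of order $\gamma^2$. So $F_s$ converges, with probability one and in mean square, to a limit $F$. Applying the same decomposition to the difference of the two solutions gives

$$\mathbb E\,|D_zF_s-\mathrm{Id}|^2\le C\varepsilon_t .$$

By weak compactness, for each $w$ we have $F(\cdot,w)\in W^{1,2}_{\rm loc}$ with probability one, and $D_zF$ obeys the same bound for almost every $z$.

The Jacobian determinant of a Sobolev map vanishes almost everywhere on the preimage of a null set. This consequence of the area formula underlies the criterion of Bouleau–Hirsch (1991). Hence, for almost every $(z,w)$,

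$$\mathbb P(F(z,w)\in D)\le\mathbb P\big(|D_zF-\mathrm{Id}|\ge1\big)\le C\varepsilon_t .$$

Now start the original algorithm from an everywhere positive density. Then $x(t)$ has a density at each later time. The event that $x(\cdot)$ tends to $D$ and stays in $U$ from time $t$ on therefore has probability at most $C\varepsilon_t$. These events increase with $t$ to the event that $x(\cdot)$ tends to $D$, while $\varepsilon_t\to0$. That event thus has probability zero, and Theorem 1 applies. □

## APPENDIX F. Proof of Theorem 5

Theorem 2 does not involve the law of the data. For Theorem 1, attach the latest letter to the state, and let $\mathcal K_t$ leave that letter unchanged.

In Appendix A, use signed measures on $\Lambda\times E$. Read right multiplication by $\mu$ as one transition $(g,e)\mapsto(ge',e')$ of the chain. This operation commutes with left multiplication and does not increase the norm.

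In Step 1 of Lemma A.1, append a common letter to $w$ and $w'$, so that both leave the chain in the same state. If their length is now $l$, each has probability at least $\delta^l$, whatever the time and the preceding letter. The estimate of Step 1 therefore holds uniformly. In Step 2, choose the points in the cosets separately for each final letter. The rest of Appendices A–C applies as written, conditionally on the current letter. □

## REFERENCES

Bally, V., and Rey, C. (2016): Approximation of Markov semigroups in total variation distance. Electron. J. Probab. 21.

Benaïm, M. (1999): Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1–68.

Bénard, T., and Breuillard, E. (2023): The local limit theorem on nilpotent Lie groups. Preprint.

Bouleau, N., and Hirsch, F. (1991): Dirichlet Forms and Analysis on Wiener Space. De Gruyter.

Brandière, O., and Duflo, M. (1996): Les algorithmes stochastiques contournent-ils les pièges? Ann. Inst. H. Poincaré Probab. Statist. 32, 395–427.

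Diaconis, P., and Hough, R. (2021): Random walk on unipotent matrix groups. Ann. Sci. Éc. Norm. Supér. 54.

Fenichel, N. (1979): Geometric singular perturbation theory for ordinary differential equations. J. Differential Equations 31, 53–98.

Frisch, J. (1967): Points de platitude d'un morphisme d'espaces analytiques complexes. Invent. Math. 4, 118–138.

Hairer, E., Lubich, C., and Wanner, G. (2006): Geometric Numerical Integration, 2nd ed. Springer.

Hörmander, L. (1967): Hypoelliptic second order differential equations. Acta Math. 119, 147–171.

Jessen, B., and Wintner, A. (1935): Distribution functions and the Riemann zeta function. Trans. Amer. Math. Soc. 38, 48–88.

Lee, J.D., Simchowitz, M., Jordan, M.I., and Recht, B. (2016): Gradient descent converges to minimizers. arXiv:1602.04915.

Ljung, L. (1975): Theorems for the Asymptotic Analysis of Recursive Stochastic Algorithms. Report 7522, Dept. of Automatic Control, Lund Institute of Technology.

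Mertikopoulos, P., Hallak, N., Kavis, A., and Cevher, V. (2020): On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.

Meyn, S.P., and Caines, P.E. (1991): Asymptotic behavior of stochastic systems possessing Markovian realizations. SIAM J. Control Optim. 29, 535–561.

Osin, D.V. (2001): Subgroup distortions in nilpotent groups. Comm. Algebra 29, 5439–5463.

Panageas, I., Piliouras, G., and Wang, X. (2019): First-order methods almost always avoid saddle points: the case of vanishing step-sizes. arXiv:1906.07772.

Pemantle, R. (1990): Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18, 698–712.

Raghunathan, M.S. (1972): Discrete Subgroups of Lie Groups. Springer.

Rothschild, L.P., and Stein, E.M. (1976): Hypoelliptic differential operators and nilpotent groups. Acta Math. 137, 247–320.

Strang, G., and Fix, G. (1973): A Fourier analysis of the finite element variational method. In Constructive Aspects of Functional Analysis, Cremonese, Rome.

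Wolf, J.A. (1968): Growth of finitely generated solvable groups and curvature of Riemannian manifolds. J. Differential Geom. 2, 421–446.
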